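# On Polynomial-Time Simulated Annealing with the Generalised Langevin Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that memory can make simulated annealing exponentially faster. Given a dimension $n$, a smoothness constant $L$ and a tolerance $\delta$, we construct a geometric cooling schedule and a generalised Langevin equation with constant coefficients that obeys the fluctuation-dissipation relation. For every periodic potential with $L$-Lipschitz gradient, with probability at least $1-\delta$, the potential along the solution stays within $\delta$ of its global minimum from time $(nL/\delta)^{O(n)}$ onwards. The coefficients do not depend on the potential. Their norms and the number of auxiliary variables obey the same polynomial bound. On the same class, underdamped Langevin annealing needs time $e^{\Omega(L/\delta)}$, whatever the friction and the cooling schedule.

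## 1 Introduction

Simulated annealing seeks the global minimum of a nonconvex function $U$ by coupling a particle to a heat bath and lowering the temperature $T_t$. For finite chains and overdamped diffusions, the schedule $T_t=E/\ln t$ succeeds when $E$ exceeds the critical depth of $U$, and faster schedules can fail [8, 10]. The same threshold governs the underdamped Langevin dynamics [12, 16]
$$
dX_t=Y_t\,dt,\qquad dY_t=-\nabla U(X_t)\,dt-\gamma_tY_t\,dt+\sqrt{2\gamma_tT_t}\,dW_t. \tag{1.1}
$$
Resolving an energy difference $\delta$ calls for a temperature of order $\delta$. At that temperature, crossing a barrier takes time exponential in $1/\delta$.

Chak, Kantas and Pavliotis [3] proposed to add memory, through the Markovian form of the generalised Langevin equation:
$$
\begin{aligned}
dX_t&=Y_t\,dt,\\
dY_t&=-\nabla U(X_t)\,dt+\lambda^\top Z_t\,dt,\\
dZ_t&=-\lambda Y_t\,dt-AZ_t\,dt+\sqrt{T_t}\,\Sigma\,dW_t,\qquad \Sigma\Sigma^\top=A+A^\top .
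\end{aligned}\tag{1.2}
$$
Here $X_t,Y_t\in\mathbb R^n$, $Z_t\in\mathbb R^m$, and the memory kernel is $\lambda^\top e^{-At}\lambda$. The condition on $\Sigma$ is the fluctuation-dissipation relation. It makes the Gibbs measure of $U(x)+|y|^2/2+|z|^2/2$ invariant at each fixed temperature. We put the temperature in the noise, as in the numerical scheme of [3] and in [21], so that the kernel does not change with time. The analysis in [3] puts it in the drift.

It is proved in [3] that logarithmic cooling converges at the rate already known for (1.1). The experiments there suggest a larger benefit, especially under fast cooling and, in one example, for a nonsymmetric $A$. How to choose $A$ is left open.

Later theory has pointed towards a limited benefit. Journel and Monmarché [12] expect their results on the critical depth to carry over to (1.2). He, Tan and Wu [9] observe that the overdamped, kinetic and generalised rates coincide. Wang and Zhu [21] obtain the same exponent for third-order dynamics, with a gain in the time discretisation. For Gaussian sampling, optimising one auxiliary variable improves the relaxation time by a constant factor [1].

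We ask what (1.2) can achieve when the kernel is chosen well, but without knowledge of $U$. The answer is that the exponential dependence on the barriers and on $1/\delta$ disappears.

Other known ways of accelerating annealing use the values of $U$. Examples are state-dependent noise [4, 6], replica exchange [5] and selection of the best state [13]. With such comparisons allowed, even random search is polynomial in fixed dimension. Equation (1.2) cannot make comparisons. It sees $U$ only through the force on one particle, the rest of it is linear, and its output is the current position.

Our construction draws on several ideas from elsewhere:

- Lower minima invade higher ones in extended gradient systems. This is studied through exponentially weighted energies in [7, 18], and a related effect underlies spatial coupling [15].
- Random linear perturbations isolate minimisers [17].
- A fast oscillation, or dither, averages out a nonlinearity [22].
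- Kernels can be designed for a prescribed response [2], and active systems can be imitated by nonlinear lossless ones with stored energy [19].

### 1.1 Contributions and organisation of the paper

- Theorem 3 gives one kernel and one geometric schedule that minimise every potential in the class, in time polynomial in $L/\delta$ for fixed $n$.
- Theorem 4 shows that (1.1) needs exponential time on this class, even with time-dependent friction. To our knowledge, the two theorems give the first exponential separation between (1.1) and (1.2).
- Proposition 1 shows that a gradient method with fixed linear coefficients can solve nonconvex global optimisation. Proposition 2 shows that (1.2) can execute such methods with polynomial overhead.

Section 2 states the assumptions and results. Section 3 contains the proofs, and Section 4 discusses what remains open. Appendix A contains two supplementary results, one of which shows that an exponent linear in $n$ is unavoidable.

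## 2 Main Result

We write $|\cdot|$ for the Euclidean and operator norms. The letter $C$ denotes absolute constants, which may change from line to line.

**Assumption 1.** The potential belongs to the class $\mathcal U_L$ of $\mathbb Z^n$-periodic $C^1$ functions on $\mathbb R^n$ with $L$-Lipschitz gradient, where $L\ge1$.

**Assumption 2.** The matrix $\lambda$ has rank $n$, the matrix $A+A^\top=\Sigma\Sigma^\top$ is positive definite, and $T_t=T_0e^{-\nu t}$ with $T_0,\nu>0$.

The matrix $A$ need not be symmetric and $\Sigma$ need not be square. An *annealer* consists of coefficients satisfying Assumption 2 together with a time $t_*$. Its *size* is
$$\max(m,|\lambda|,|A|,T_0,\nu,t_*).$$

**Remark 1.** No nondegeneracy or uniqueness of minima is assumed. Suppose that a function $\tilde U$ on $\mathbb R^n$ has a Lipschitz gradient and a global minimiser in a known cube $[-R,R]^n$. Then $\tilde U(R\sin2\pi x_1,\dots,R\sin 2\pi x_n)$ satisfies Assumption 1 for some $L$ and has the same minimum.

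**Definition.** A *linear scheme* with $K$ queries and $p$ seeds is a family of real numbers $a_{ki}$ and $b_{kj}$, indexed by $1\le k\le K+1$, $1\le i\le p$ and $1\le j<k$, with $b_{K+1,j}\ge0$. Its size is the maximum of $K$, $p$ and all $|a_{ki}|$, $|b_{kj}|$. Given seeds $\zeta_1,\dots,\zeta_p\in\mathbb R^n$, an *$\epsilon$-run* for $U$ is a sequence $x_1,\dots,x_{K+1}$ such that
$$
\Big|x_k-\sum_ia_{ki}\zeta_i+\sum_{j<k}b_{kj}\nabla U(x_j)\Big|\le\epsilon\qquad\text{for all }k. \tag{2.1}
$$

Gradient descent, the heavy ball method and Nesterov's method have this form, with output $x_{K+1}$. The main theorem rests on the next two propositions.

**Proposition 1.** *For every $n$, $L$ and $\delta\in(0,\frac12]$ there are a linear scheme of size $S$ and a number $\epsilon\in(0,\delta]$, with $S,\epsilon^{-1}\le(nL/\delta)^{Cn}$, such that the following holds. Let $U\in\mathcal U_L$ and let the seeds be independent standard Gaussian vectors. With probability at least $1-\delta$, every $\epsilon$-run satisfies $U(x_{K+1})\le\min U+\delta$.*

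**Proposition 2.** *Fix $n$, $L$, $\epsilon\in(0,\frac12]$ and a linear scheme of size $S$. There are an annealer of size at most $(nLS/\epsilon)^C$, times $s_1<\dots<s_{K+1}=t_*$, and independent standard Gaussian seeds, determined by $W$, with the following property.*

*For every deterministic initial condition with $|(Y_0,Z_0)|\le1/\epsilon$ there is a random vector $o$, independent of the seeds, such that for every $U\in\mathcal U_L$, with probability at least $1-\epsilon$:*

*(i) $(X_{s_k}-o)_{k\le K+1}$ is an $\epsilon$-run for $U(o+\cdot)$;*

*(ii) $U(X_t)\le U(X_{t_*})+\epsilon$ for all $t\ge t_*$.*

**Theorem 3.** *For every $n$, $L$ and $\delta\in(0,\frac12]$ there is an annealer of size at most $(nL/\delta)^{Cn}$ with the following property. For every $U\in\mathcal U_L$ and every initial condition with $|(Y_0,Z_0)|\le1/\delta$, the solution of (1.2) satisfies*
$$
\mathbb P\big(U(X_t)\le\min U+\delta\ \text{ for all }t\ge t_*\big)\ge1-\delta. \tag{2.2}
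$$
*If $U$ has no critical value in $(\min U,\min U+\delta]$, then $U(X_t)\to\min U$ with probability at least $1-\delta$.*

*Proof.* By conditioning, we may take the initial condition to be deterministic. Apply Proposition 1 with $\delta/2$, and apply Proposition 2 to the resulting scheme and $\epsilon\le\delta/2$.

The class $\mathcal U_L$ is translation invariant and $o$ is independent of the seeds. So Proposition 1 applies to $U(o+\cdot)$ conditionally on $o$. With probability at least $1-\delta/2-\epsilon$, we therefore have both $U(X_{t_*})\le\min U+\delta/2$ and (ii). This gives (2.2). The last assertion follows from Lemma 11 in Appendix A. ∎

The dynamics without memory behaves very differently.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $n$, $L$ and $0<\delta\le\min(cL,\frac12)$, some smooth $U\in\mathcal U_L$ has the following property.*

*Let $\gamma_t\ge0$ be measurable and locally bounded, and let $T_t\ge0$ be nonincreasing. Let $X_0$ be uniform on $[0,1]^n$, and let $Y_0\sim\mathcal N(0,\theta_0I)$ be independent of it, with any $\theta_0\ge0$. Then the solution of (1.1) satisfies*
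$$
\mathbb P\big(U(X_t)\le\min U+\delta\big)\le\tfrac16+2t\,e^{-cL/\delta}\qquad\text{for all }t\ge0. \tag{2.3}
$$

A bound of this order is predicted in [11]; see [13] for overdamped dynamics with logarithmic cooling. We include the theorem so that the comparison is with the best possible tuning of (1.1).

Fix $n$ and $L$, and tune each dynamics for a large horizon $t$. The worst-case value of $\mathbb E\,U(X_t)-\min U$ is then at least of order $1/\ln t$ for (1.1), and at most of order $t^{-1/(Cn)}$ for (1.2).

**Remark 2.** Theorem 3 is consistent with results on the critical depth. Those results fix the dynamics and ask for the failure probability to tend to zero. Here the kernel depends on $\delta$, and a failure probability $\delta$ remains.

## 3 Proofs

### 3.1 Notation and preliminaries

Put $\Lambda=nL$, and assume $\min U=0$ except in Section 3.6. Every point is within $\sqrt n/2$ of a minimiser, so $0\le U\le\Lambda$ and $|\nabla U|\le\Lambda$. Letters introduced in Sections 3.2 and 3.3 are local to those sections.

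For a vector-valued function $f$ on $[0,\infty)$, extended by zero to negative times, set
$$
\|f\|_*=\|(1+t)^2f\|_2,\qquad \rho_f(t)=\int_{\mathbb R}f(s)\cdot f(s+t)\,ds .
$$
Norms are taken over $[0,\infty)$, and $\|f\|_*$ dominates both $\|f\|_1$ and $\|f\|_2$. The autocorrelation $\rho_f$ is even, is additive over components, and satisfies
$$
\|\rho_f-\rho_g\|_1\le\|f-g\|_1(\|f\|_1+\|g\|_1). \tag{3.1}
$$
It is also positive definite: for bounded measurable $F$,
$$
\int_a^b\!\!\int_a^t\rho_f(t-s)\,F(s)\cdot F(t)\,ds\,dt=\frac12\int_{\mathbb R}\sum_i\Big|\int_a^bf_i(u+s)F(s)\,ds\Big|^2du\ge0. \tag{3.2}
$$

### 3.2 Lyapunov function

The scheme in Proposition 1 is gradient descent on an elastic chain, one end of which is dragged through random points. With geometric weights, the energy of the chain falls to about the level of the potential at the dragged end. Dragging adds very little energy, so the chain retains the best level it has met.

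Let $V\ge0$ have a $2L$-Lipschitz gradient, with $V+L|x|^2/2$ convex. For an integer $M\ge2$ put
$$
q=1-\frac1M,\qquad \pi_i=\frac{q^{i-1}}M,\qquad \kappa=4LM,\qquad \alpha=\frac1{5\kappa}.
$$
Then $\frac12\le\sum_{i=1}^M\pi_i\le1$. Write $\langle v,v'\rangle=\sum_{i=1}^M\pi_iv_i\cdot v_i'$, with norm $\|\cdot\|$.

For $u=(u_0,\dots,u_M)\in(\mathbb R^n)^{M+1}$, let $d_i=u_i-u_{i-1}$ and $d_{M+1}=0$. Define
$$
\mathcal E(u)=\sum_{i=1}^M\pi_i\Big(V(u_i)+\frac\kappa2|d_i|^2\Big),\qquad g_i=\nabla V(u_i)+\kappa(d_i-qd_{i+1}).
$$
Thus $g$ is the gradient of $\mathcal E$ in $(u_1,\dots,u_M)$ for the inner product $\langle\cdot,\cdot\rangle$. Although $V$ is not convex, $\mathcal E$ satisfies a Polyak-Łojasiewicz inequality down to the level $2V(u_0)$.

**Lemma 5.** *For every $u$,*
$$
\|g\|^2\ge\frac LM\big(\mathcal E(u)-2V(u_0)\big)+4L^2|d_1|^2. \tag{3.3}
$$

*Proof.* We test $g$ against $d$, which corresponds to shifting the chain along itself. Put $\mathcal V=\sum_{i=1}^M\pi_iV(u_i)$. Semiconvexity gives
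$$\nabla V(u_i)\cdot d_i\ge V(u_i)-V(u_{i-1})-\tfrac L2|d_i|^2.$$
Since $\pi_{i+1}=q\pi_i$ and $V\ge0$, it follows that
$$
\sum_i\pi_i\nabla V(u_i)\cdot d_i\ge\frac{\mathcal V-V(u_0)}M-\frac L2\|d\|^2 .
$$
Next, $2d_i\cdot d_{i+1}\le|d_i|^2+|d_{i+1}|^2$ gives
$$
\kappa\sum_i\pi_i(d_i-qd_{i+1})\cdot d_i\ge\kappa\Big(\|d\|^2-\frac q2\|d\|^2-\frac{\|d\|^2-\pi_1|d_1|^2}2\Big)=2L\big(\|d\|^2+|d_1|^2\big).
$$
Add these two bounds and use $\langle g,d\rangle\le\|g\|^2/(2L)+L\|d\|^2/2$. This yields
$$
\frac{\|g\|^2}{2L}\ge\frac{\mathcal V+LM\|d\|^2-V(u_0)}M+2L|d_1|^2 .
$$
Finally, $\mathcal V+LM\|d\|^2\ge\mathcal E/2$. ∎

**Lemma 6.** *Let $u_0^+=u_0+\Delta$, and let $u_i^+=u_i-\alpha(g_i+e_i)$ with $|e_i|\le L\epsilon$ for $i\ge1$. Then*
$$
\mathcal E(u^+)\le\mathcal E(u)-\frac{(\mathcal E(u)-2V(u_0))_+}{80M^2}+\omega, \tag{3.4}
$$
*where*
$$
\omega=\frac\alpha2L^2\epsilon^2+\frac5\alpha|\Delta|^2+3|\Delta|\sqrt{LV(u_0)/M}.
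$$

*Proof.* Put $v=u^+-u$. The derivative of $\mathcal E$ in $u_0$ is $-4Ld_1$. The second-order Taylor remainder is at most
$$
L\|v\|^2+\frac\kappa2\sum_i\pi_i|v_i-v_{i-1}|^2\le(L+2\kappa)\|v\|^2+4L|\Delta|^2\le\frac{\|v\|^2}{2\alpha}+\frac{|\Delta|^2}\alpha .
$$
Consequently,
$$
\mathcal E(u^+)\le\mathcal E(u)-\frac\alpha2\|g\|^2+\frac\alpha2\|e\|^2+4L|d_1||\Delta|+\frac{|\Delta|^2}\alpha .
$$
By (3.3) and $\mathcal E\ge0$, we have $2L|d_1|\le\|g\|+\sqrt{2LV(u_0)/M}$. Hence
$$
4L|d_1||\Delta|\le\frac\alpha4\|g\|^2+\frac4\alpha|\Delta|^2+3|\Delta|\sqrt{LV(u_0)/M}.
$$
Apply (3.3) to the remaining term $-\alpha\|g\|^2/4$, and note that $\alpha L/(4M)=1/(80M^2)$. ∎

### 3.3 Proof of global minimisation by a linear scheme

The only output available to a linear scheme is a linear one, such as the barycentre of the chain. To make this useful, we break ties between minimisers with a random quadratic term. Set
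$$
\mu=\frac\delta n,\qquad r=\frac{\delta^2}{20n^2\Lambda},\qquad\eta=\frac{\mu r^2}8 .
$$
Let $U_\mu(\zeta)=\min_x\big(U(x)+\frac\mu2|x-\zeta|^2\big)$, so that $0\le U_\mu\le\mu n/8$. For a standard Gaussian vector $\zeta_0$, define
$$
V(x)=U(x)+\frac\mu2|x-\zeta_0|^2-U_\mu(\zeta_0).
$$
This function satisfies the hypotheses of Section 3.2. Let $x^*$ be a zero of $V$. Then $U(x^*)\le\delta/8$, and periodicity forces $x^*-\zeta_0\in[-\frac12,\frac12]^n$.

**Lemma 7.** *With probability at least $1-\delta/2$, the following holds. Every finitely supported probability measure $P$ with $\int V\,dP\le8\eta$ has a barycentre $\bar x$ satisfying $U(\bar x)\le\delta/2$.*

*Proof.* Consider the convex function
$$
\Phi(\zeta)=\frac{|\zeta|^2}2-\frac{U_\mu(\zeta)}\mu=\max_x\Big(\zeta\cdot x-\frac{|x|^2}2-\frac{U(x)}\mu\Big).
$$
With $\mathbf e_i$ the coordinate vectors, put
$$Q_i=\Phi(\zeta_0+r\mathbf e_i)+\Phi(\zeta_0-r\mathbf e_i)-2\Phi(\zeta_0)\ge0.$$
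The corresponding second difference of the Gaussian density has $L^1$ norm at most $2r^2$. Therefore $\mathbb EQ_i\le r^2+nr^2/4\le2nr^2$. By Markov's inequality, $\sum_iQ_i\le4n^2r^2/\delta$ with probability at least $1-\delta/2$.

For all $x$ and $v$,
$$\Phi(\zeta_0+v)\ge\Phi(\zeta_0)+v\cdot x-V(x)/\mu.$$
Integrate this against $P$ with $v=\pm r\mathbf e_i$, and add the same inequality at $x^*$ with $-v$. We obtain $r|\bar x_i-x_i^*|\le Q_i+r^2$. On the event above, $|\bar x-x^*|\le5n^2r/\delta=\delta/(4\Lambda)$. Hence $U(\bar x)\le\delta/8+\delta/4$. ∎

*Proof of Proposition 1.* **The seeds.** Put
$$
\varrho=\sqrt{\eta/\Lambda},\qquad N=\lceil(3/\varrho)^n\ln(4/\delta)\rceil,\qquad D^2=4nN/\delta,
$$
and use seeds $\zeta_0,\dots,\zeta_N$. Given $\zeta_0$, each point $\zeta_0+\zeta_j$ with $j\ge1$ lies in $x^*+[-\varrho,\varrho]^n$ with probability at least $(\varrho/3)^n$. On that cube, $V\le Ln\varrho^2=\eta$.

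So, with probability at least $1-\delta$, the conclusion of Lemma 7 holds together with
$$
\min_{j\ge1}V(\zeta_0+\zeta_j)\le\eta,\qquad\max_{j\ge1}|\zeta_j|\le D. \tag{3.5}
$$
We work on this event.

**The scheme.** Choose integers $M$ and $J$, and then $\epsilon$, in this order, so that each of
$$
\frac{9ND^2\Lambda}{\sqrt M},\qquad\frac{20ND^2}{\alpha J},\qquad2\Lambda e^{-J/(80M^2)},\qquad NJ\alpha L^2\epsilon^2,\qquad\Lambda\epsilon \tag{3.6}
$$
is at most $\eta/3$. This is possible with $M,J,\epsilon^{-1}\le(nL/\delta)^{Cn}$.

Start with $u_i^0=\zeta_0$ for all $i$. There are $N$ rounds. In round $j$, the end $u_0^k$ moves to $\zeta_0+\zeta_j$ in $J$ equal steps and then rests there for $J$ steps. Given input vectors $F_i^k$, the other points follow
$$
u_i^{k+1}=u_i^k-\alpha\big[F_i^k+\mu(u_i^k-\zeta_0)+\kappa(d_i^k-qd_{i+1}^k)\big]. \tag{3.7}
$$
Since $\alpha(\mu+2\kappa)\le1$, the right side is $-\alpha F_i^k$ plus a convex combination of $\zeta_0$ and points of the chain. By induction, $u_i^k$ is a linear combination of the seeds and of the vectors $-F_{i'}^{k'}$ with $k'<k$. The coefficients lie in $[0,1]$ and do not depend on $U$.

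These coefficients define the scheme. Its queries correspond to $u_i^k$ for $1\le i\le M$ and $0\le k<2NJ$, ordered by $k$. Its output corresponds to
$$\bar u=\sum_{i=1}^M\pi_iu_i^{2NJ}\Big/\sum_{i=1}^M\pi_i.$$
Its size is $2NJM$.

**The runs.** Take any $\epsilon$-run, with query points $x_i^k$. Define $u$ by (3.7) with $F_i^k=\nabla U(x_i^k)$. By (2.1), $|x_i^k-u_i^k|\le\epsilon$, so Lemma 6 applies at every step.

By (3.5), $V(u_0^k)\le2\Lambda D^2$, and $|\Delta|\le2D/J$ on the $NJ$ moving steps. The errors in (3.4) therefore sum to at most
$$
NJ\alpha L^2\epsilon^2+\frac{20ND^2}{\alpha J}+\frac{9ND^2\Lambda}{\sqrt M}\le\eta .
$$
Initially $\mathcal E\le\Lambda$, so $\mathcal E\le2\Lambda$ throughout.

Consider a resting phase with $V(u_0)\le\eta$. During it, (3.4) contracts $(\mathcal E-2V(u_0))_+$ by the factor $1-1/(80M^2)$ at each step, up to the errors. Afterwards $\mathcal E$ can grow only by the errors. Hence
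$$
\mathcal E(u^{2NJ})\le2\eta+2\Lambda e^{-J/(80M^2)}+\eta\le4\eta .
$$
As $\sum_i\pi_i\ge\frac12$, Lemma 7 gives $U(\bar u)\le\delta/2$. The output of the run is within $\epsilon$ of $\bar u$, and $\Lambda\epsilon\le\delta/2$. ∎

### 3.4 Form of the memory

A *bath* is a triple $(\lambda,A,\Sigma)$ satisfying the matrix conditions of Assumption 2 with $n=1$. We attach an independent copy of one bath to each coordinate of $X$. Put
$$
B=\begin{pmatrix}0&-\lambda^\top\\ \lambda&A\end{pmatrix},\qquad E=(0\ \ \Sigma^\top),\qquad\text{so that}\quad B+B^\top=E^\top E .
$$
For a time scale $\sigma>0$, the *profile* of the bath is
$$h(t)=\sigma^{3/2}Ee^{-\sigma tB^\top}\mathbf e_1.$$
The next lemma is the linear response form of the fluctuation-dissipation theorem [14], written for a varying temperature.

**Lemma 8.** *Let $x(t)=X_{\sigma t}$ and $F(t)=\nabla U(x(t))$. Then*
$$
\dot x(t)=v(t)+\sum_i\int_0^t\sqrt{T_{\sigma s}}\,h_i(t-s)\,d\tilde W_s^i-\int_0^t\rho_h(t-s)F(s)\,ds. \tag{3.8}
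$$
*The $\tilde W^i$ are independent Brownian motions in $\mathbb R^n$. The function $v$ is determined by the initial condition and satisfies*
$$|v(t)|\le|(Y_0,Z_0)|\,\|h1_{[t,\infty)}\|_2.$$

*Proof.* The eigenvalues of $B$ have nonnegative real part. An eigenvector $(y,z)$ for a purely imaginary eigenvalue would satisfy $\Sigma^\top z=0$. This gives $z=0$ and then $\lambda y=0$, which is impossible. So $e^{-tB}$ decays exponentially.

Differentiating $e^{-sB}e^{-sB^\top}$ now gives
$$\int_0^\infty e^{-sB}E^\top Ee^{-sB^\top}ds=I.$$
It follows that, for $t\ge0$,
$$
\rho_h(t)=\sigma^2\mathbf e_1^\top e^{-\sigma tB}\mathbf e_1,\qquad\|h1_{[t,\infty)}\|_2=\sigma|e^{-\sigma tB^\top}\mathbf e_1| .
$$
In coordinate $j$, the vector $P=(Y,Z)$ solves
$$dP=-BP\,dt-\mathbf e_1\partial_jU(X)\,dt+\sqrt{T_t}\,E^\top dW.$$
Variation of constants and a rescaling of time give (3.8), with $v_j(t)=\sigma\mathbf e_1^\top e^{-\sigma tB}P_0$. ∎

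Profiles can approximate essentially arbitrary functions. When comparing two vector-valued functions, we pad the shorter one with zeros.

**Lemma 9.** *Let $J,\tau\ge1$ and $\eta\in(0,1)$. Let $h^\circ:[0,\infty)\to\mathbb R^q$ be $J$-Lipschitz, vanish at $0$ and on $[\tau,\infty)$, and satisfy $\|h^\circ\|_2\ge2$. Then some bath and some $\sigma\ge1$ have a profile with $\|h-h^\circ\|_*\le\eta$. The dimension of the bath, $|\lambda|$, $|A|$ and $\sigma$ are at most $(2qJ\tau/\eta)^C$.*

*Proof.* Let $\Pi_s$ be a Poisson variable of mean $s$. For an integer $N\ge1$, consider the Szász approximation [20]
$$
h^N(t)=\mathbb E\,h^\circ(\Pi_{Nt}/N)=e^{-Nt}\sum_{k\le N\tau}h^\circ(k/N)\frac{(Nt)^k}{k!}.
$$
We have $h^N(0)=0$ and $|h^N(t)-h^\circ(t)|\le J\sqrt{t/N}$. For $t\ge2\tau$, the bound $\mathbb P(\Pi_s\le s/2)\le e^{-s/8}$ gives $|h^N(t)|\le J\tau e^{-Nt/8}$. Hence
$$\|h^N-h^\circ\|_*\le CJ\tau^3N^{-1/2}.$$
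Choose the least $N$ that makes the right side at most $\eta/2$, and put $\sigma=\|h^N\|_2\ge1$.

Let $\mathcal H\subset L^2$ consist of the $\mathbb R^q$-valued polynomials of degree at most $N\tau$, multiplied by $e^{-Nt}$. On $\mathcal H$, let $Df=f'$ and $E_0f=f(0)$. Then $e^{tD}f=f(t+\cdot)$, and integration by parts gives $D+D^\top=-E_0^\top E_0$.

In each component, use the orthonormal Laguerre functions, all of which equal $\sqrt{2N}$ at zero. In this basis $D$ is triangular, and the preceding identity shows that its nonzero entries are $-N$ and $-2N$. So $|D|\le2N(N\tau+1)$.

Set $B=-D^\top/\sigma$ and $E=E_0/\sqrt\sigma$. Choose an orthonormal basis of $\mathcal H$ whose first vector is $\mathbf e_1=h^N/\sigma$. We have $B+B^\top=E^\top E$ and $E\mathbf e_1=0$, so $B$ and $E$ have the required block form. Also $\lambda\ne0$, because $B$ is invertible. The profile is $E_0e^{tD}h^N=h^N(t)$.

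So far $A+A^\top$ is only semidefinite. Replace $A$ by $A+\theta I$ and $\Sigma$ by $(\Sigma\ \ \sqrt{2\theta}I)$. The only eigenvalue of the unperturbed $B$ is $N/\sigma>0$, so the perturbed semigroups decay exponentially, uniformly for small $\theta$. By dominated convergence, their profiles tend to $h^N$ in $\|\cdot\|_*$. A sufficiently small $\theta\in(0,1)$ gives the bath. ∎

By (3.2), a bath is passive, which restricts its response. However, the displacement that an impulse produces at *integer* delays is unrestricted.

**Lemma 10.** *Let $\ell\ge1$ be an integer, let $\beta\ge1$, and let $\beta_1,\dots,\beta_{\ell-1}\in[-\beta,\beta]$. There is a smooth $g:[0,\infty)\to\mathbb R^\ell$, supported in $(0,\ell)$, with $\|g\|_2^2\ge2$, such that $G(t)=\int_0^t\rho_g$ satisfies*
$$
G(l)=\beta_l\quad(1\le l<\ell),\qquad G=1\ \text{ on }[\ell,\infty).
$$
*The functions $g,g',G,G',G''$ are bounded by $C\ell\beta$.*

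*Proof.* Fix $\psi,\varphi\in C_c^\infty(0,1)$ with $\int\psi=\sqrt2$, $\int\varphi=0$ and $\int\varphi^2=1$. Take $g_0=\psi$ and
$$
g_l=|\beta_l-1|^{1/2}\big(\varphi+\operatorname{sgn}(\beta_l-1)\,\varphi'(\cdot-l)\big),\qquad1\le l<\ell .
$$
For $t\ge0$, expanding the autocorrelation gives
$$
\rho_{g_l}(t)=|\beta_l-1|\big(\rho_\varphi(t)-\rho_\varphi''(t)\big)+(\beta_l-1)\rho_\varphi'(t-l).
$$
The functions $\rho_\varphi$ and $\rho_\psi$ are even and supported in $(-1,1)$. Their integrals over $[0,1]$ are $\frac12(\int\varphi)^2=0$ and $\frac12(\int\psi)^2=1$. For $t\ge1$ we therefore have
$$G(t)=1+\sum_l(\beta_l-1)\rho_\varphi(t-l).$$
Since $\rho_\varphi(0)=1$, this has the stated values. The bounds are immediate, and $\|g\|_2^2\ge\|\psi\|_2^2\ge2$. ∎

### 3.5 Proof of the embedding

The initial heat is stored in the bath and released according to the profile. We use it to shake the particle so that the force averages to zero, except during $K$ short windows. Each window then acts as one evaluation of the gradient. The delays between windows are all different, so Lemma 10 can assign every coefficient of the scheme separately.

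*Proof of Proposition 2.* In this proof, $O(a)$ denotes a quantity bounded by $(nLS/\epsilon)^Ca$. Let $1/w=\lceil(nLS/\epsilon)^{C'}\rceil$, where $C'$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ do not depend on $C'$.

**Step 1: the profile.** Put
$$
\ell=K^3,\qquad t_k=\ell+Kk^2+k\quad(k\le K),\qquad t_{K+1}=\tau=t_K+\ell+1 .
$$
For $j<k\le K$, the differences $t_k-t_j$ lie in $\{1,\dots,\ell-1\}$. They are distinct, because the residue modulo $K$ determines $k-j$, and the difference then determines $k+j$.

Define the windows by
$$
c_j=b_{K+1,j}+\frac{\epsilon}{2K\Lambda},\qquad I_j=[t_j,t_j+wc_j],\qquad I=\bigcup_{j\le K}I_j .
$$
Each has length at most $\frac12$. Lemma 10 gives $g$ and $G$, with $g,g',G,G',G''=O(1)$, such that
$$
c_jG(t_k-t_j)=b_{kj}\quad(j<k\le K),\qquad G=1\ \text{ on }[\ell,\infty). \tag{3.9}
$$

For $i\le p$, choose a smooth function $f_i$ whose first two derivatives are $O(1)$. Require it to vanish on $[0,\ell]$, to equal $a_{ki}$ on $[t_k,t_k+\frac12]$ for $k\le K$, and to equal $a_{K+1,i}$ on $[\tau,\infty)$.

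Split $[0,\tau]\setminus I$ into intervals, called *blocks*, with lengths in $[w^3/2,w^3]$. Split each block into $R=w^{-5}$ equal cells. On the $r$th cell of every block, let $d_r=R\sin^2(\pi\theta)$, where $\theta\in[0,1]$ is the relative position in the cell. Let $d_r=0$ elsewhere.

Choose $\Theta\ge1$, bounded by a power of $1/w$, with $\Theta^{-1/2}\|(f',d')\|_*\le w^4$. Apply Lemma 9, with a tolerance $\eta$ fixed below, to
$$
h^\circ=\big(w^{-1/2}g,\ \Theta^{-1/2}f',\ \Theta^{-1/2}d'\big).
$$
This gives the bath, the scale $\sigma$ and the profile $h$. For a number $\nu'\ge1$ fixed below, define the schedule and the observation times by
$$T_{\sigma t}=\Theta\nu'e^{-\nu't},\qquad s_k=\sigma t_k.$$

**Step 2: the free motion.** The vectors $\sqrt{\nu'}\int_0^\infty e^{-\nu's/2}d\tilde W_s^i$ are independent standard Gaussians. Denote those attached to the components $g_l$, $f_i'$ and $d_r'$ by $\zeta_l'$, $\zeta_i$ and $\chi_r$. The $\zeta_i$ are the seeds. Define
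$$
\xi(t)=X_0+\int_0^{t\wedge\ell}\Big(v+\sqrt{\Theta/w}\sum_lg_l\zeta_l'\Big)ds+\sum_if_i(t)\zeta_i+\sum_rd_r(t)\chi_r .
$$
Let $o$ be the sum of the first two terms at $t=\ell$. It is independent of the seeds. Moreover,
$$
\xi=o+\sum_ia_{ki}\zeta_i\quad\text{on }I_k\text{ for }k\le K,\text{ and on }[\tau,\infty)\text{ for }k=K+1. \tag{3.10}
$$
Equation (3.8) becomes
$$
\dot x(t)=\dot\xi(t)+e(t)-\int_0^t\rho_h(t-s)F(s)\,ds, \tag{3.11}
$$
where
$$
e(t)=v(t)1_{t>\ell}+\sum_i\int_0^\infty\sqrt{T_{\sigma s}}\,\big(h_i(t-s)-h_i^\circ(t)\big)\,d\tilde W_s^i .
$$
By Lemma 8, the first term of $e$ has $L^1$ norm at most
$$\epsilon^{-1}\|h1_{[\ell,\infty)}\|_*\le\epsilon^{-1}(\eta+w^4).$$
For the second term, use
$$\|h(\cdot-s)-h^\circ\|_*\le(1+s)^2\big(\eta+s\|\dot h^\circ\|_*\big).$$
By Itô's isometry, its squared $\|\cdot\|_*$ norm has expectation at most $Cn\Theta\big(\eta^2+\|\dot h^\circ\|_*^2/\nu'^2\big)$.

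We also have $\rho_{h^\circ}=w^{-1}G'+\Theta^{-1}\rho_{(f',d')}$ on $[0,\infty)$. Take $1/\eta$ and $\nu'$ to be sufficiently large fixed powers of $1/w$. The preceding bounds and (3.1) give
$$
\mathbb E\|e\|_1=O(w^4),\qquad\|\rho_h-w^{-1}G'\|_1=O(w^4). \tag{3.12}
$$
The annealer is now specified. It does not depend on $U$ or on the initial condition, and its size is at most $w^{-C}$. The event $\Omega_1=\{\|e\|_1\le w^2\}$ has probability at least $1-\epsilon/2$.

**Step 3: averaging outside the windows.** For a standard Gaussian $\chi$ and $d>0$, integration by parts gives
$$\mathbb E\nabla U(z+d\chi)=d^{-1}\mathbb E[U(z+d\chi)\chi].$$
This vector therefore has norm at most $\Lambda\min(1,1/d)$.

Fix a block $\mathcal B$ and a point $z\in\mathbb R^n$, and condition on $\zeta$ and $\zeta'$. The average of $\nabla U(\xi+z)$ over the $r$th cell then depends only on $\chi_r$. These $R$ averages are independent and bounded by $\Lambda$. Each has a mean of norm at most
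$$
\Lambda\int_0^1\min\Big(1,\frac1{R\sin^2\pi\theta}\Big)d\theta\le\frac{2\Lambda}{\sqrt R}.
$$
By Hoeffding's inequality, a given coordinate of the block average differs from its mean by more than $w^2$ with probability at most $2\exp(-Rw^4/(2\Lambda^2))$.

Take a union bound over coordinates, blocks and $z\in w^2\mathbb Z^n/\mathbb Z^n$. The total probability is at most
$$4n\tau w^{-2n-3}\exp\big(-1/(2w\Lambda^2)\big)\le\epsilon/2.$$
Since $\nabla U$ is periodic and Lipschitz, there is thus an event $\Omega_2$, of probability at least $1-\epsilon/2$, on which every block satisfies
$$
\sup_z\Big|\int_{\mathcal B}\nabla U(\xi(s)+z)\,ds\Big|=O(w^2)|\mathcal B|. \tag{3.13}
$$

From now on we work on $\Omega_1\cap\Omega_2$. Integrating (3.11) and using (3.12), we get
$$
x(t)=\xi(t)-\frac1w\int_0^tG(t-s)F(s)\,ds+O(w^2),\qquad t\le\tau. \tag{3.14}
$$
The middle term is $O(1/w)$-Lipschitz in $t$, and blocks have length at most $w^3$. On each block, $x-\xi$ is therefore within $O(w^2)$ of a constant. Because (3.13) is uniform in $z$, it gives $\int_{\mathcal B}F=O(w^2)|\mathcal B|$.

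Now let $t\le\tau$, and let $\phi,\phi'=O(1)$ on $[0,t]$. Replace $\phi$ by a constant on each complete block, and bound the one incomplete block by its length. This yields
$$
\int_{[0,t]\setminus I}\phi(s)F(s)\,ds=O(w^2). \tag{3.15}
$$

**Step 4: proof of (i).** Extend $G$ by zero to negative times. It remains $O(1)$-Lipschitz, since $G(0)=0$. By (3.14) and (3.15),
$$
x(t)=\xi(t)-\sum_{j\le K}\frac1w\int_{I_j}G(t-s)F(s)\,ds+O(w),\qquad t\le\tau .
$$
The sum is $O(1)$-Lipschitz in $t$, and $\xi$ is constant on each window. So $x(s)=x(t_j)+O(w)$ for $s\in I_j$. Substituting this back and using (3.10), we obtain
$$
x(t_k)-o=\sum_ia_{ki}\zeta_i-\sum_{j<k}c_jG(t_k-t_j)\nabla U(x(t_j))+O(w).
$$
For $k\le K$, the coefficients are $b_{kj}$ by (3.9). For $k=K+1$ they are $c_j$, and replacing them by $b_{K+1,j}$ costs at most $\epsilon/2$. This proves (i).

**Step 5: proof of (ii).** For $t>\tau$ we have $\dot\xi(t)=0$. Equation (3.11) then reads
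$$
\dot x(t)=\tilde e(t)-\int_\tau^t\rho_h(t-s)F(s)\,ds,\qquad\tilde e(t)=e(t)-\int_0^\tau\rho_h(t-s)F(s)\,ds .
$$
Since $G'$ vanishes on $[\ell,\infty)$, (3.12) gives
$$
\int_\tau^\infty|\tilde e|\,dt\le O(w^2)+\frac1w\int_\tau^{\tau+\ell}\Big|\int_0^\tau G'(t-s)F(s)\,ds\Big|\,dt .
$$
The windows do not contribute to the inner integral, because $t-s\ge\ell$ on them. By (3.15), the right side is $O(w)$. Finally, by (3.2),
$$
U(x(t))-U(x(\tau))=\int_\tau^tF\cdot\dot x\,ds\le\Lambda\int_\tau^\infty|\tilde e|\,ds=O(w)\le\epsilon
$$
for all $t\ge\tau$. ∎

**Remark 3.** Continuous time hides no exponential cost in gradient evaluations. Steps 3 and 4 use only $|F|\le\Lambda$ and $F=\nabla U(x)+O(w^2)$.

Suppose that the force is frozen between the points of a time grid and the linear part of (1.2) is solved exactly. Equation (3.8) still holds with $F$ the frozen force, and it gives $\mathbb E\int_0^\tau|\dot x|^2\le w^{-C}$. By Cauchy-Schwarz and Markov's inequality, a mesh equal to a sufficiently high fixed power of $w$ ensures the condition on $F$ with probability at least $1-w$. So (i) persists with polynomially many gradient evaluations.

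### 3.6 Lower bound without memory

*Proof of Theorem 4.* We hide a shallow well behind a high rim. The potential will depend on one coordinate only, so we may take $n=1$ and work on $\mathbb R/\mathbb Z$.

Let $I=(0,\frac1{100})$. Fix smooth functions $b,\phi,\chi$ with values in $[0,1]$ such that:

- $b$, $\phi$ and $1-\chi$ are supported in $I$;
- $b=1$ on the support of $\chi'$, and $\int|\chi'|=2$;
- $b=\chi=0$ on the support of $\phi$, and $\max\phi=1$.

Put $U=2cLb-2\delta\phi$. For small $c$ and $\delta\le cL$, this belongs to $\mathcal U_L$. Its minimum is $-2\delta$, so it suffices to bound $\mathbb P(X_t\in I)$. Since $I$ is open, such a bound passes to limits in law. We may therefore assume that $\gamma$ and $T$ are smooth and positive and that $\theta_0>0$.

Let $\theta$ solve $\dot\theta_s=2\gamma_s(T_s-\theta_s)$ with initial value $\theta_0$. As $T$ is nonincreasing, once $\theta_s\ge T_s$ this inequality persists. So $\theta$ is first nondecreasing and then nonincreasing.

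Let $p_s$ be the $\mathcal N(0,\theta_s)$ density, and define
$$
f_s(x,y)=\omega_s(x)p_s(y),\qquad\omega_s=e^{-U/\theta_s}\big(\chi+(1-\chi)1_{\theta_s\ge2\delta}\big).
$$
Because $U\ge0$ wherever $\chi>0$, we have $0\le\omega_s\le e$. Outside $I$, $\omega_s=1$.

Fix $x\in I$. The term containing $\chi$ has at most two monotone pieces in $s$. The other term has at most two monotone pieces and two jumps. The total variation of $s\mapsto\omega_s(x)$ is thus at most $2\chi+4e(1-\chi)\le11$.

Let $\mathcal L_s$ be the generator of (1.1). The choice of $\theta$ cancels the friction and diffusion terms, and a direct computation gives
$$
(\partial_s-\mathcal L_s^\top)f_s=(\partial_s\omega_s)\,p_s+y\,\chi'e^{-U/\theta_s}1_{\theta_s<2\delta}\,p_s .
$$
Here $\partial_s\omega_s$ is understood as a measure in $s$. The first term has total variation at most $11|I|$. On the support of $\chi'$ we have $U=2cL$. So the second term has $L^1$ norm at most $2\sqrt{2\delta}\,e^{-cL/\delta}\le2e^{-cL/\delta}$ at each time.

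Take a smooth $\psi$ with $0\le\psi\le1_I$, and set
$$u_s(x,y)=\mathbb E[\psi(X_t)\mid X_s=x,\,Y_s=y].$$
This function takes values in $[0,1]$, has bounded spatial derivatives, and solves $(\partial_s+\mathcal L_s)u=0$. Integrating it against the preceding identity, we find
$$
\mathbb E\psi(X_t)\le|I|+\int u_0f_0\le12|I|+\int\psi\,\omega_t\,dx+2te^{-cL/\delta}\le(12+e)|I|+2te^{-cL/\delta}.
$$
Letting $\psi\uparrow1_I$ proves (2.3). ∎

## 4 Conclusions

In fixed dimension, a suitable memory kernel reduces the worst-case annealing time from exponential to polynomial. This requires no information about the potential beyond its smoothness and period, and the fluctuation-dissipation relation holds exactly.

The construction describes what the dynamics can achieve and is not a practical algorithm. The constant $C$ is large, and the method is no cheaper than a grid search that uses function values.

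Three features of the construction may or may not be necessary: the matrix $A$ is not symmetric, the number of auxiliary variables grows with $1/\delta$, and the system does not start in equilibrium at temperature $T_0$. It would be interesting to know whether imposing symmetry, bounded memory or an equilibrium start restores an exponential lower bound. We also leave open a direct treatment of confining potentials on $\mathbb R^n$, without the change of variables in Remark 1.

## Appendix A: Additional Results

**Lemma 11.** *Under Assumptions 1 and 2, $U(X_t)$ converges almost surely to a critical value of $U$.*

*Proof.* Let $H=U+|y|^2/2+|z|^2/2$, and let $H_t$ be its value along the solution. Its drift is $-Z_t^\top AZ_t+T_t\operatorname{Tr}A$. So $H_t+\operatorname{Tr}A\int_t^\infty T_s\,ds$ is a local supermartingale bounded below. Hence $H_t$ converges almost surely, and the path is bounded modulo $\mathbb Z^n$.

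The martingale $\int_0^t\sqrt{T_s}\,\Sigma\,dW_s$ also converges. Suppose the state converges along times $t_k\to\infty$. By Grönwall's inequality, the paths shifted by $t_k$ converge locally uniformly to a solution of the noiseless equation on which $H$ is constant. On that solution $z\equiv0$. Then $y\equiv0$, because $\lambda$ has rank $n$, and so $\nabla U(x)=0$.

Every limit point is therefore of the form $(x,0,0)$, with $\nabla U(x)=0$ and $U(x)=\lim H_t$. ∎

The next result shows that the size bound in Theorem 3 must have an exponent linear in $n$.

**Proposition 12.** *Let $\delta\le L/4096$. Consider (1.2) with arbitrary $\lambda$ and $A$, started at $(0,0,0)$, with any schedule bounded by $T_0$. If $\mathbb P(U(X_t)\le\min U+\delta)\ge\frac12$ for every $U\in\mathcal U_L$, then*
$$
t\sqrt{nT_0}\ge\frac1{16}\Big(\frac L{256\,\delta}\Big)^{(n-1)/2}.
$$

*Proof.* When $U=0$, the fluctuation-dissipation relation bounds the covariance of $(Y_s,Z_s)$ by $T_0I$. The free path on $[0,t]$ therefore has expected length at most $t\sqrt{nT_0}$.

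Put $r=4\sqrt{\delta/L}\le\frac1{16}$. Let $U_a$ be the periodisation of $-2\delta(1-|x-a|^2/r^2)_+^2$, which belongs to $\mathcal U_L$. The solution for $U_a$ agrees with the free path until that path comes within $r$ of $a$, and it cannot succeed before then.

The $r$-neighbourhood of a path of length $l$ has volume at most $(1+l/r)(4r)^n$. Averaging over $a$ in the torus gives
$$
\tfrac12\le\big(1+t\sqrt{nT_0}/r\big)(4r)^n\le\tfrac14+4t\sqrt{nT_0}\,(4r)^{n-1}.
$$
Since $(4r)^2=256\,\delta/L$, this is the claim. ∎
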